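# The Gaussian Wiretap Channel at Small Error or Leakage: The Maximal Code Size to Within a Factor 1+o(1)

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the largest number $M^*$ of messages that $n$ uses of a real Gaussian wiretap channel can carry under a per-codeword power constraint, with error probability $\epsilon$ and total variation leakage $\delta$. We determine $\log M^*$ up to an error that vanishes as $n\to\infty$, including its constant term. The levels $\epsilon,\delta\in(0,1)$ are fixed and must satisfy an explicit inequality, which holds whenever one of them is small enough given the other. The expansion is the same under the average and maximum criteria, and random binning of a spherical code attains it. The converse applies to every randomized encoder.

## I. Introduction

The secrecy capacity $C_{\rm S}$ of the Gaussian wiretap channel [1], [2] gives the exponential growth rate of the number $M^*(n,\epsilon,\delta)$ of messages that can be sent reliably and secretly. Working in the finite-blocklength framework of [3], Yang, Schaefer and Poor [4] proved, for $\epsilon+\delta<1$ and up to $O(\log n)$ terms, that
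$$
nC_{\rm S}-\sqrt{nV_1}\,Q^{-1}(\epsilon)-\sqrt{nV_2}\,Q^{-1}(\delta)\le\log M^*\le nC_{\rm S}-\sqrt{nV_c}\,Q^{-1}(\epsilon+\delta).\tag{1}
$$
Here $V_1,V_2$ are the dispersions of the two channels and $V_c$ is a conditional dispersion. These bounds locate $M^*$ within a factor $e^{O(\sqrt n)}$. Our aim is to find $M^*$ within a factor $1+o(1)$.

*Prior work:* The strong converse for degraded channels is due to Hayashi, Tyagi and Watanabe [5]. The bounds of [4] match to second order for semi-deterministic channels. For a noisy legitimate channel, (1) is still the benchmark in [6], and its lower bound has a quantum counterpart [7]. Closest to our question is Hayashi's work [8], which expands upper and lower bounds to constant order for privacy amplification and for a class of degraded wiretap channels. Those bounds do not match.

Without an eavesdropper, the Gaussian third-order term is $\frac12\log n$ [3], [9]. Moulin [10] bounded the constant term for discrete channels, and [11] narrows the Gaussian gap to Euler's constant.

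*Contributions:* Under condition (7) below, we prove
$$
\log M^*=nC_{\rm S}-\sqrt{nV_1}\,Q^{-1}(\epsilon)-\sqrt{nV_2}\,Q^{-1}(\delta)+\tfrac12\log n+K+o(1),
$$
with $K$ explicit. This requires evaluating error and leakage to precision $o(n^{-1/2})$ for arbitrary codes. We first show that a nearly optimal encoder sends well-localized clusters and has a regular output density. We then prove sharp bounds at both receivers, in which the unknown cluster sizes and output density cancel.

Several ideas come from earlier work:

- Liu, van Handel and Verdú [12] developed reverse hypercontractivity as a converse method.
- Eldan and Lee [13] used semi-log-convexity to prove anti-concentration.
- Lemma 2 rests on a one-sided version of Šidák's inequality [14]. Its centering argument is inspired by [15], [16] and by Mulgund's exponential tilts [17].
- Euler's constant appears in the random coding bound of [11].
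- The passage from average to maximum constraints follows [4].

*Notation:* Logarithms are natural and $\gamma$ is Euler's constant. The standard normal density, distribution function and tail are $\phi,\Phi,Q$. Total variation distance is $d$. The constants $C,c>0$ may change from line to line and do not depend on $n$ or on the code.

## II. Definitions and Preliminaries

### A. Secrecy Codes

A randomized encoder maps $W\in\{1,\dots,M\}$ to $X\in\mathbb R^n$ with $|X|^2\le nP$. The receiver observes $Y_1=Y$ and forms an estimate $\hat W$. The eavesdropper observes $Y_2=Z$. The noise $Y_j-X$ is $\mathcal N(0,N_j\mathsf I)$ and independent of $(W,X)$, where $0<N_1<N_2$.

As in [4], an *average* code satisfies
$$
\mathbb P[\hat W\ne W]\le\epsilon,\qquad S:=d(P_{WZ},Q^{\rm unif}P_Z)\le\delta ,
$$
where $Q^{\rm unif}$ is uniform on the messages and $W$ need not be uniform. A *maximum* code has uniform $W$ and satisfies $\mathbb P[\hat W\neq m|W=m]\le\epsilon$ and $d(P_{Z|W=m},P_Z)\le\delta$ for all $m$. The largest code sizes satisfy $M^*_{\max}\le M^*_{\rm avg}$.

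### B. Information Densities

For a noise level $N_j$, put
$$
\eta_j=\frac P{P+N_j},\quad I_j=\tfrac12\log\Big(1+\frac P{N_j}\Big),\quad V_j=\eta_j-\frac{\eta_j^2}2,\quad q_j=\mathcal N(0,(P+N_j)\mathsf I).
$$
Thus $C_{\rm S}=I_1-I_2$ and $V_1>V_2$. Define
$$
\imath_j(x,y)=\log\frac{d\mathcal N(x,N_j\mathsf I)}{dq_j}(y)=nI_j+\frac{|x|^2}{2P}-\frac{|x-\eta_jy|^2}{2\eta_jN_j},\tag{2}
$$
$$
U_j=\frac{\imath_j-nI_j}{\sqrt n},\qquad R_j=\frac{|y|^2/(P+N_j)-n}{\sqrt{2n}} .
$$

Suppose $|x|^2=nP$. After a rotation, $\sqrt n(U_j,R_j)$ is a sum of $n$ independent copies of
$$
\Big(\tfrac{\eta_j}2(1-G^2)+\sqrt{\eta_j(1-\eta_j)}\,G,\ \ \tfrac{1-\eta_j}{\sqrt2}(G^2-1)+\sqrt{2\eta_j(1-\eta_j)}\,G\Big),
$$
with $G$ standard normal. Let $g_j(u,r)$ be the limiting normal density of $(U_j,R_j)$. It has variances $V_j$ and $1-\eta_j^2$, and covariance $\eta_j(1-\eta_j)/\sqrt2$. Set
$$
\alpha=Q^{-1}(\epsilon),\quad \beta=Q^{-1}(\delta),\quad u_1=-\alpha\sqrt{V_1},\quad u_2=\beta\sqrt{V_2},\quad w_j=\int g_j(u_j,r)\,dr .
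$$
For such $x$, define $\theta_1,\theta_2$ by $\mathbb P[\imath_1>\theta_1]=1-\epsilon$ and $\mathbb P[\imath_2>\theta_2]=\delta$. The third cumulant of $\imath_j$ is $n(2\eta_j^3-3\eta_j^2)$, so the Edgeworth expansion gives
$$
\theta_j=nI_j+\sqrt n\,u_j-\varsigma_j\Big(\frac{u_j^2}{V_j}-1\Big)+o(1),\qquad \varsigma_j=\frac{\eta_j(3-2\eta_j)}{3(2-\eta_j)}.\tag{3}
$$
Finally, define the bounded positive functions
$$
k_1(r)=\frac{g_1(u_1,r)}{\phi(r)},\quad k_2(r)=\int_{u_2}^\infty\frac{g_2(u,r)}{\phi(r)}du,\quad k(r)=\int_{\mathbb R}\frac{g_2(u,r)}{\phi(r)}du .
$$
Let $\bar R_j$ have density $g_j(u_j,\cdot)/w_j$, and put $\kappa_j=\mathbb E\log k_j(\bar R_j)$.

### C. Standard Tools

1. *Hypercontractivity* [18]. Let $G,G'$ be standard Gaussian vectors with coordinatewise correlation $\rho$. For $F\ge0$, put $F'=\mathbb E[F(G')|G]$. Then $\|F'\|_r\le\|F\|_2$ for $2\le r\le1+\rho^{-2}$. Also $\|F'\|_{-p}\ge\|F\|_p$ when $0<p<1$ and $\rho^2\le(1-p)/(1+p)$.
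2. *Log-concavity* [19]. Marginals of log-concave functions are log-concave. A real log-concave variable satisfies $(\mathbb ET^8)^{1/8}\le C\,\mathbb E|T|$. If its density is $\phi$ times a log-concave function, it is a nondecreasing 1-Lipschitz image of a standard normal variable, and so has variance at most one.
3. *Limit theorems* [20]. Given $X=x$, the centered pair $(U_j,R_j)$ obeys the local central limit theorem for densities, and $U_j$ has a one-term Edgeworth expansion with remainder $o(n^{-1/2})$. Both hold uniformly for $|x|^2/n$ near $P$.
4. *Spherical inputs* [21]. If $X$ is uniform on the sphere $|x|^2=nP$, then $dP_{Y_j}/dq_j\le C$.

## III. Nonasymptotic Bounds

### A. Soft Covering

The first lemma bounds the leakage of a random bin.

**Lemma 1.** Let $f=\sum_{l=1}^L S_l$, with i.i.d. nonnegative integrable terms. Let $\nu,\vartheta\in(0,1)$, and suppose $\mu=L\,\mathbb E[S_1;S_1>\nu]>0$. Then
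$$
\mathbb E(f-\mathbb Ef)_+\le L\,\mathbb E(S_1-(1-\vartheta)\mu)_++\mu\,(L\,\mathbb P[S_1>\nu])^2+\frac{L\,\mathbb E[S_1^2;S_1\le\nu]}{4\vartheta\mu}.\tag{4}
$$

*Proof.* Let $f'$ be the sum of the $N$ terms exceeding $\nu$, and put $f''=f-f'$. Write
$$
f-\mathbb Ef=(f'-(1-\vartheta)\mu)+(f''-\mathbb Ef''-\vartheta\mu).
$$
For the first bracket, use $(f'-a)_+\le\sum_l(S_l-a)_++aN(N-1)$. For the second, use $(x-a)_+\le x^2/(4a)$. ∎

### B. Equal-Energy Signals

The second lemma bounds the success probability for equal-energy signals with arbitrary prior weights. Let $\Theta_\sigma$ be the distribution function of
$$
\xi_\sigma=\mathcal G+\mathcal E-\sigma^2/2-\sigma G,
$$
where $\mathcal G,\mathcal E,G$ are independent standard Gumbel, exponential and normal variables. Note that $\mathbb E\xi_\sigma=\gamma+1-\sigma^2/2$.

**Lemma 2.** Let $G_1,\dots,G_M$ be jointly Gaussian with standard normal marginals. For all $p_m\ge0$, $h>0$, and $\sigma$ above an absolute constant,
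$$
\mathbb E\max_m p_me^{\sigma G_m-\sigma^2/2}\le h+\sum_mp_m\Big[\Theta_\sigma\Big(\log\frac{p_m}h\Big)+C\sigma^{-6}\Big].\tag{5}
$$

*Proof.* See Appendix A. ∎

### C. Reversible Smoothing

The third lemma says that a smoothed density cannot be small, on average, where the original density has its mass.

**Lemma 3.** Let $(Z,Z')$ be an exchangeable pair with marginal $q$ and Markov operator $\mathsf S$. For integrable $F\ge0$, bounded $\chi\ge0$ and $\nu>0$,
$$
\int\frac{F\chi}{\nu+\mathsf S^2F}\,dq\le\int\chi\,dq+\nu^{-1}\,\mathbb E\big[F(Z)|\chi(Z)-\chi(Z')|\big].\tag{6}
$$

*Proof.* By Jensen's inequality, the left side is at most $\mathbb E[F(Z)\chi(Z)/(\nu+\mathsf SF(Z'))]$. Replace $\chi(Z)$ by $\chi(Z')$ and condition on $Z'$. ∎

## IV. The Secrecy Rate to Constant Order

### A. Gaussian Wiretap Channel

**Theorem 4.** Fix $P>0$, $0<N_1<N_2$, and $\epsilon,\delta\in(0,1)$ such that
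$$
\frac{\phi(\alpha)}{\epsilon\sqrt{V_1}}>\frac{\phi(\beta)}{(1-\delta)\sqrt{V_2}}.\tag{7}
$$
Then, for $i\in\{\rm avg,max\}$,
$$
\log M_i^*(n,\epsilon,\delta)=nC_{\rm S}-\sqrt{nV_1}\,\alpha-\sqrt{nV_2}\,\beta+\tfrac12\log n+K+o(1),\tag{8}
$$
where
$$
K=1-\gamma+\kappa_2-\kappa_1-\varsigma_1(\alpha^2-1)+\varsigma_2(\beta^2-1).
$$

*Proof.* By (3), the claim is that
$$
\log M^*_i=\theta_1-\theta_2+\tfrac12\log n+1-\gamma+\kappa_2-\kappa_1+o(1).
$$
Achievability is proved in Appendix B and the converse in Appendix C. ∎

*Remark 1.* Gaussian conditioning gives
$$
\kappa_1=-\frac{\alpha^2}2-\frac12\log\big(2\pi\eta_1(1-\eta_1)\big)+\frac{\eta_1\big((1-\eta_1)^2\alpha^2-1\big)}{2(2-\eta_1)},
$$
$$
\kappa_2=\mathbb E\log Q\bigg(\frac{\sqrt2\,\beta+\sqrt{\eta_2(1-\eta_2)}\,G}{\sqrt{(1+\eta_2)(2-\eta_2)}}\bigg)-\frac12\log(1-\eta_2^2)-\frac{\eta_2^2\big(2+\eta_2(1-\eta_2)\beta^2\big)}{2(1+\eta_2)(2-\eta_2)} .
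$$

*Remark 2.* The left side of (7) increases to infinity as $\epsilon\downarrow0$, and the right side decreases to zero as $\delta\downarrow0$. For $\epsilon=\delta$, the condition is $\epsilon<\sqrt{V_2}/(\sqrt{V_1}+\sqrt{V_2})$. It always implies $\epsilon+\delta<1$.

*Remark 3.* The authors of [4] ask whether one gains by treating reliability and secrecy jointly, or by not decoding the encoder's randomness. Under (7), such schemes gain at most $o(1)$ nats over the whole block.

### B. Numerical Example and Discussion

Take $P/N_1=2$ and $P/N_2=1/2$, essentially the example of [4]. Condition (7) holds for all $\epsilon\le1/2$ and $\delta\le1/3$. At $\epsilon=\delta=10^{-3}$, the two sides of (1) differ by about $1.77\sqrt n$ nats. In (8), the second-order term is about $-3.69\sqrt n$ and $K\approx-2.2$ nats.

The term $\kappa_2$ has the following interpretation. For a random spherical code, the output density relative to $q_2$ is about $k(R_2)$. The many low-likelihood codewords in a bin supply a background $k-k_2$. A high-likelihood codeword therefore leaks as soon as its contribution exceeds $k_2$. Lemma 3 is used to show that no good code can move this background away from its high-likelihood codewords.

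## V. Conclusion

Under (7), we have determined the maximal code size of the Gaussian wiretap channel up to a factor $1+o(1)$. We have not determined the constant term when (7) fails or for discrete channels, and the proof gives no rate for the remainder.

## Appendix A: Proof of Lemma 2

**A one-dimensional estimate.** Let $T$ have mean zero and a density equal to $\phi$ times a log-concave function. We claim that, for large $z$ and all real $a$,
$$
\mathbb E[e^{aT};T\le z]\ge1-(1+Cz^{-6})Q(z).\tag{9}
$$
If $\mathbb P[T>z]=0$, this follows from Jensen's inequality. Otherwise write $\mathbb P[T>z]=Q(z')$ and $T=\varphi(G)$, with $\varphi$ nondecreasing and 1-Lipschitz. Then $\varphi(t)\ge z-(z'-t)_+$, so $z\le\mathbb E\max(G,z')$. This forces $z'\ge z-e^{-z}$, whence $Q(z')\le(1+z^{-6})Q(z)$.

Now use $e^x\ge1+x+x_+^2/2$, minimize over $a$, and apply Cauchy–Schwarz:
$$
\mathbb E[e^{aT};T\le z]\ge1-Q(z')\Big(1+\frac{\mathbb E[T^2;T>z]}{2\,\mathbb E[T^2;0<T\le z]}\Big).
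$$
By Tool 2, $\mathbb E[T^2;T>z]\le Cz^{-6}\mathbb ET^2$ and $\mathbb ET_+^2\ge(\mathbb E|T|/2)^2\ge c\,\mathbb ET^2$. This proves (9).

**Intersections of half-spaces.** Let $G$ be a standard Gaussian vector. For a convex set $\mathcal K$ with $0$ in its interior, define
$$
\Upsilon(\mathcal K)=\inf_w\mathbb E[e^{\langle w,G\rangle};G\in\mathcal K]\le\mathbb P[G\in\mathcal K].
$$
The whole space has $\Upsilon=1$. Given $w$ and a unit vector $v$, choose $a$ to minimize $\mathbb E[e^{\langle w-av,G\rangle};G\in\mathcal K]$. Under the corresponding tilted law, $T=\langle v,G\rangle$ is centered, and by Tool 2 it satisfies the hypothesis of (9). Hence
$$
\Upsilon(\mathcal K\cap\{\langle v,\cdot\rangle\le z\})\ge\big(1-(1+Cz^{-6})Q(z)\big)\Upsilon(\mathcal K).
$$
By induction, if all $z_m\ge\sigma/4$, then
$$
\mathbb P[G_m\le z_m\ \forall m]\ge\exp\Big(-(1+C\sigma^{-6})\sum_mQ(z_m)\Big).\tag{10}
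$$

**Integration.** Put $L_m=p_me^{\sigma G_m-\sigma^2/2}$ and $\Lambda(x)=\sum_m\mathbb P[L_m>x]$, so that $\int_0^\infty\Lambda=\sum p_m$. Terms with $G_m\le\sigma/4$ contribute at most $e^{-\sigma^2/4}\sum p_m$ to the maximum. Applying (10) to the others gives
$$
\mathbb E\max_mL_m\le\int_0^\infty(1-e^{-\Lambda(x)})\,dx+C\sigma^{-6}\sum_mp_m .
$$
Use the tangent bound $1-e^{-\Lambda}\le(1-e^{-a}-ae^{-a})+e^{-a}\Lambda$ with $a=h/x$. The first part integrates to $h$. The second integrates to
$$
\sum_m\mathbb E\int_0^{L_m}e^{-h/x}dx=\sum_m\mathbb E\big[L_m;\ \mathcal G+\mathcal E\le\log(L_m/h)\big].
$$
Tilting by $L_m$ shifts $G_m$ by $\sigma$, which yields (5). ∎

## Appendix B: Proof of Theorem 4, Achievability

Fix $a\in(0,1)$ and take
$$
L=\lceil e^{\theta_2-1-\kappa_2+a}\rceil,\qquad M=\lfloor\sqrt n\,e^{\theta_1-\gamma-\kappa_1-a}/L\rfloor .
$$
Draw $M$ bins of $L$ codewords, independently and uniformly on the power sphere. The encoder sends a uniform member of the message's bin. The decoder finds the most likely codeword.

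For $X$ uniform on the sphere, write the law of $(Y_j,\imath_j-\theta_j)$ as $q_j(dy)\psi_j(v|r)\,dv$, where $r=R_j(y)$. The event $|R_j|>\log n$ has probability $o(n^{-1/2})$ and is ignored. Tools 3 and 4 give
$$
\sqrt n\,\psi_j(v|r)\to g_j(u_j,r)/\phi(r),\qquad\int\psi_j\,dv\le C .
$$
For domination we use
$$
\sqrt n\,\psi_j(v|r)\le C(1+|r|)\,e^{|v|/4}\int_{n^{1/4}}^\infty\psi_j(v'|r)\,dv'.\tag{11}
$$
To prove it, note that $\psi_j\propto e^v(1-z^2)^{(n-3)/2}$, where the cosine $z$ between $X$ and $y$ is affine in $v$. Thus $\psi_j$ is log-concave, with
$$
\partial_v\log\psi_j=1-\frac{(n-3)N_jz}{\sqrt{nP}\,|y|(1-z^2)} .
$$
For $|v|\le\sqrt n$, both $z-\sqrt{\eta_j}$ and this derivative are $O((1+|r|)/\sqrt n)$. Hence $\psi_j(v|r)\ge c\psi_j(0|r)$ on $[0,\sqrt n/(1+|r|)]$, and $\psi_j(v|r)\le e^{|v|/4}\psi_j(0|r)$ everywhere. This proves (11).

**Reliability.** Given $(v,r)$, the codeword is decoded with probability $(1-\varpi)^{ML-1}$, where
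$$
\varpi=e^{-\theta_1}\int_v^\infty e^{-v'}\psi_1(v'|r)\,dv' .
$$
We have $ML\varpi\to k_1(r)e^{-v-\gamma-\kappa_1-a}$. For $v>0$, (11) gives $ML\varpi\le C(1+|r|)e^{-3v/4}$. Use dominated convergence for $v>0$ and Fatou's lemma for $v<0$. The mean codeword error probability $\bar\epsilon$ then satisfies
$$
\liminf\sqrt n(\epsilon-\bar\epsilon)\ge w_1\mathbb E\int\Big[\exp\big(-k_1(\bar R_1)e^{-v-\gamma-\kappa_1-a}\big)-1_{v>0}\Big]dv=w_1a .
$$

**Secrecy.** Let $\bar P_Z$ be the output law of the uniform spherical input, and put $\bar\delta=\mathbb E\,d(P_{Z|W=m},\bar P_Z)$. Apply Lemma 1 with $S_l=e^{\imath_2(X_l,z)}/L$ and $\vartheta\le1/2$, and integrate against $q_2$. By Tool 3 and Scheffé's lemma, $\mu-k_2(R_2)\to0$ in probability.

By (11), the second and third terms of (4) contribute $O(1/n)$ and at most $C\nu^{3/4}/(\vartheta\sqrt n)$, respectively. The first term is
$$
\int\big(1-(1-\vartheta)\mu Le^{-\theta_2-v}\big)_+\psi_2(v|r)\,dv .
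$$
For $v<0$, its integrand vanishes unless $\mu\le Ce^v$. In that case (11) gives $\sqrt n\,\psi_2\le C(1+|r|)e^{3v/4}$. We may therefore apply the reverse Fatou lemma, together with
$$
\int\big[(1-e^{t-v})_+-1_{v>0}\big]dv=-t-1.\tag{12}
$$
Letting $\nu\to0$ and then $\vartheta\to0$ gives $\limsup\sqrt n(\bar\delta-\delta)\le-w_2a$.

**Maximum constraints.** Truncating $\imath_2$ at $n(I_1+I_2)/2$ and bounding the variance gives $\mathbb E\,d(P_Z,\bar P_Z)\le e^{-cn}$. By Markov's inequality, the codebook's average error is at most $\bar\epsilon+1/n$ with probability at least $1/(n+1)$.

Given the unordered codebook, each bin is a sample without replacement. By Hoeffding's inequality, its error exceeds the codebook average by $1/n$ with probability at most $e^{-2L/n^2}$. McDiarmid's inequality gives the same bound for the event $d(P_{Z|W=m},\bar P_Z)>\bar\delta+1/n$.

Since $L$ grows exponentially, a union bound shows that some codebook meets both maximum constraints for large $n$. Finally let $a\to0$. ∎

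## Appendix C: Proof of Theorem 4, Converse

Consider average codes along a sequence of blocklengths, with
$$
\Delta_n:=\log M-\theta_1+\theta_2-\tfrac12\log n
$$
bounded below. It suffices to show that $\Delta_n$ is bounded and that every limit point $\Delta$ is at most $1-\gamma+\kappa_2-\kappa_1$. We pass to subsequences freely. The symbol $\mathsf E$ denotes expectation under a limiting law, with infinite values allowed.

Fix levels $N_1<N_3<N_4<N_2$. For a parameter $\sigma\ge1$, also put $N_0=N_1(1+\sigma^2/(\eta_1n))$. Performance depends only on the marginal channels. We therefore couple the outputs as $X\to Y_1\to Y_0\to Y_3\to Y_4\to Y_2$, adding independent noise at each step.

Let $b(x)=nP-|x|^2$ and $\mu_m=MP_{WX}(m,\cdot)$. Define
$$
f_j(y)=\int e^{\imath_j(x',y)}\mu_W(dx'),\qquad a_j(y)=f_j(y)e^{-\imath_j(X,y)},\qquad h_j=\frac{dP_{Y_j}}{dq_j}.
$$
These are evaluated at $Y_j$ unless an argument is shown. The function $f_j$ is the density of $(W,Y_j)$ relative to $\bar q_j=Q^{\rm unif}q_j$, so
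$$
S=\int(f_2-h_2)_+\,d\bar q_2=\mathbb E(1-h_2/f_2)_+ .
$$
For $N_j<N_l$, Bayes' rule gives
$$
a_l=\mathbb E[a_j|W,X,Y_l],\qquad h_l=\mathbb E_q[h_j|Y_l],\tag{13}
$$
where $\mathbb E_q$ refers to the input $\mathcal N(0,P\mathsf I)$.

Write $\|F\|_p=\mathbb E[F^p|W,X]^{1/p}$. Fix $p>0$ such that $N_j/N_l\le(1-2p)/(1+2p)$ whenever $N_j<N_l$ and $j,l\in\{1,2,3,4\}$.

### A. Conditioning on the Information Density

Given $(W,X)$, use polar coordinates $Y_j=X/\eta_j+\varrho\zeta$, with $|\zeta|=1$. By (2), $\imath_j$ depends only on $\varrho$. We discard the exponentially unlikely event $\varrho\notin[c\sqrt n,C\sqrt n]$. Off this event, $|\partial_\varrho\imath_j|$ is of order $\sqrt n$.

For a level $\ell=\ell(W,X)$, the polar density defines a *slice measure* $\Sigma_\ell$ through
$$
\mathbb P[\,\cdot\,,\ \imath_j-\ell\in dv]=n^{-1/2}\,\Sigma_{\ell+v}[\,\cdot\,]\,dv .
$$
Call $F\ge0$ *semi-log-convex* if, for each $(W,X)$, either $F\equiv0$ or $\log F(y)+C|y|^2$ is convex. This holds for $f_j,a_j,h_j$, also when their defining integrals are restricted to a set not depending on $y$.

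**Lemma 5.**

(a) Every slice has mass at most $C$, also conditionally on $(W,X)$. If $F$ is semi-log-convex, then $\Sigma_\ell[F>1]\le C\,\mathbb P[F>c]^{1/2}$.

(b) Let $j\ne l$ belong to $\{1,2,3,4\}$. Let $F\ge0$ be a function of $(W,X,Y_l)$, and put $F'=\mathbb E[F|W,X,Y_j]$. Then $\Sigma_\ell[F'<e^{-v}\|F\|_p]\le Ce^{-cv}$ for $v\ge0$.

(c) Given $(W,X)$, the laws of $\zeta$ at radii $\varrho,\varrho'$ have relative entropy at most $C(\varrho-\varrho')^2$. Their total variation distance is at most $C|\varrho-\varrho'|$.

*Proof.* The polar density $\mathsf p$ satisfies $\partial_\varrho^2\log\mathsf p\ge-C$. Hence, for $0\le t\le1$,
$$
\mathsf p(\varrho,\zeta)^2\le C\,\mathsf p(\varrho+t,\zeta)\,\mathsf p(\varrho-t,\zeta).
$$
Suppose each point of an event $E$ is an endpoint of a unit radial segment contained in an event $E'$. Taking square roots, integrating over $(t,\zeta)$ and using Cauchy–Schwarz gives
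$$
\Sigma_\ell[E]\le C\,\mathbb P[E']^{1/2}.\tag{14}
$$
A semi-log-convex function loses at most a constant factor along one of the two unit radial segments from any point. This proves (a).

For (b), put $F''=\mathbb E[\sqrt F|W,X,Y_j]^2$. Cauchy–Schwarz for two shifted Gaussian laws gives Wang's Harnack inequality [22]: $F''(y')\le CF'(y)$ when $|y-y'|\le1$. Tool 1 with exponent $2p$ gives $\|F''\|_{-p}\ge\|F\|_p$. Now apply Markov's inequality and (14).

For (c), the laws form an exponential family in the cosine between $\zeta$ and $X$, with natural parameter $-\varrho|X|/P$. The cosine has density proportional to $e^{tz}(1-z^2)^{(n-3)/2}$ at parameter $t$. By Tool 2 and rescaling, its variance is at most $1/(n-3)$. This gives the entropy bound, and Pinsker's inequality gives the rest. ∎

### B. Thresholds

Put $c_0=(N_3-N_1)/(2(P+N_1))$ and
$$
T_1=\log\|a_1\|_p,\quad T_2=\log\|a_4\|_p,\quad T_0=\max\{0,\,2\log\|\sqrt{h_2}\|_p,\,2\log\|\sqrt{h_3}\|_p\}.
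$$
By (13) and Tool 1,
$$
e^{T_1}\le\|a_3\|_{-p}\le\|a_3\|_p\le\|a_4\|_{-p}\le e^{T_2}.\tag{15}
$$
In particular, $T:=T_2-T_1\ge0$. Define
$$
J_1=\imath_1+T_1-(1+c_0)T_0-\log(M/\sqrt n),\qquad J_2=\imath_2+T_2-T_0 .
$$
Then $J_j=\imath_j-\theta_j+s_j(W,X)$, where
$$
s_2-s_1=\Delta_n+T+c_0T_0.\tag{16}
$$
Write $\Sigma_{j,v}$ for the slice $J_j=v$.

Let
$$
h_*(y)=1+\sum_{l=2,3}\mathbb E[\sqrt{h_l}\,|\,Y_1=y]^{2(1+c_0)} .
$$
Tool 1 gives $\int h_*dq_1\le3$. We have
$$
\log\frac{\sqrt nf_1}{Mh_*}=J_1+(\log a_1-T_1)+\big((1+c_0)T_0-\log h_*\big),
$$
$$
\log\frac{h_2}{f_2}=-J_2+(T_2-\log a_2)+(\log h_2-T_0).
$$
By Markov's inequality and Lemma 5(a),(b), each of the four brackets has an exponential upper tail on every slice. Since decoding regions are disjoint,
$$
\mathbb P[\hat W=W,\ \sqrt nf_1\le e^{-B/2}Mh_*]\le3e^{-B/2}/\sqrt n .
$$
It follows that, for $B,v\ge0$,
$$
\sqrt n\,\mathbb P[\hat W=W,J_1\le-B]\le Ce^{-cB},\qquad\Sigma_{2,v}[\min(1,h_2/f_2)]\le Ce^{-cv}.\tag{17}
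$$

Put $\lambda=w_1/w_2$ and
$$
\Xi=\mathbb P[J_1>0|W,X]-(1-\epsilon)-\lambda\big(\mathbb P[J_2>0|W,X]-\delta\big),
$$
$$
E_1=\sqrt n\big(\mathbb P[\hat W=W]-\mathbb P[J_1>0]\big),\qquad E_2=\sqrt n\big(S-\mathbb P[J_2>0]\big).
$$
The code constraints and (17) give
$$
0\le\sqrt n\,\mathbb E\Xi+E_1-\lambda E_2,\qquad E_1\le C,\qquad E_2\ge-C.\tag{18}
$$

**Lemma 6.** The sequence $\Delta_n$ is bounded. The variables $b(X),T,T_0$ are tight, and $s_j/\sqrt n\to0$ in probability. Moreover,
$$
-\infty<\limsup\sqrt n\,\mathbb E\Xi\le-w_1\mathsf E[\Delta+T+c_0T_0].\tag{19}
$$

*Proof.* Let
$$
\Psi(z)=\Phi(\alpha+z/\sqrt{V_1})-\lambda\Phi(-\beta+z/\sqrt{V_2}).
$$
Since $V_1>V_2$, its derivative has the sign of $z(z-z_*)$ for some $z_*$. Condition (7) says that $\Psi(0)>\Psi(+\infty)$. Hence $z_*>0$, and $0$ is the unique maximizer of $\Psi$ on $[-\infty,\infty]$.

Consider a deterministic sequence $(x,s_1,s_2)$ with $s_2-s_1$ bounded below and $\liminf\Xi\ge0$. The mean of $\imath_j$ is $nI_j-b/(2(P+N_j))$. Put $s_j'=s_j-b/(2(P+N_j))$, so that $s_2'-s_1'=s_2-s_1+c_1b$ with $c_1>0$.

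If $b/\sqrt n\to\infty$ along a subsequence, Chebyshev's inequality gives $\limsup\Xi\le\max\Psi(\pm\infty)-\Psi(0)<0$ there. Thus $b=O(\sqrt n)$. Any subsequential limits $z_j$ of $s_j'/\sqrt n$ satisfy $z_1\le z_2$. By the central limit theorem, $\Xi$ has a negative limit unless $z_1=z_2=0$. Therefore $b,s_1,s_2=o(\sqrt n)$.

In this range the variance of $U_j$ is $V_j+o(n^{-1/2})$, and the Edgeworth corrections cancel against (3). Hence
$$
\Xi=\Psi\Big(\frac{s_2'}{\sqrt n}\Big)-\Psi(0)-(w_1+o(1))\frac{s_2'-s_1'}{\sqrt n}+o(n^{-1/2}).
$$
A subsequence argument now gives, for every fixed $B$ and uniformly in $(W,X)$,
$$
\sqrt n\,\Xi\le-w_1\min(s_2-s_1+c_1b,\,B)+o(1).
$$
Likewise, $\sqrt n\,\Xi\to-\infty$ uniformly on $|s_1|+|s_2|\ge\nu\sqrt n$, for each $\nu>0$. By (18), $\sqrt n\,\mathbb E\Xi\ge-C$. All the claims follow from (16). ∎

The three terms in (18) are thus bounded, and we may assume they converge. Also $\mathbb P[J_2>0]\to\delta$. By (17), the event $J_2>0$ already contributes $\delta-o(1)$ to $S$, so
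$$
\mathbb P[f_2>2h_2,\ J_2\le0]\to0.\tag{20}
$$

Call a slice *regular* if $(\ell-nI_j)/\sqrt n$ converges in probability to a constant $u$. By Tool 3, its mass given $(W,X)$ then converges in probability to $\int g_j(u,r)dr$, and $R_j$ has limiting density $g_j(u,\cdot)$ on it. Here $g_0=g_1$. In particular, after normalization, the law of $(W,X)$ on a regular slice is within $o(1)$ of $P_{WX}$ in total variation. For fixed $v$, the slice $\Sigma_{j,v}$ is regular with $u=u_j$.

### C. Structure of Good Codes

Let $H$ be the density of $\hat Z=Z/|Z|$ relative to the uniform law, evaluated at $\hat Z$.

**Lemma 7.**

(a) The densities $h_3,h_2$ are uniformly integrable. For every $B$, one can write $h_2=h'+h''$, where $h'\ge0$ is $CB$-Lipschitz, $h''$ is semi-log-convex, and $\sup_n\int h''dq_2\to0$ as $B\to\infty$.

(b) Uniformly bounded functions of $\hat Z$ are asymptotically independent of $(U_j,R_j)$, for $j=0$ and for $j=2$.

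(c) We have $\int|h_2-Hk(R_2)|\,dq_2\to0$ and $\mathsf E|\log H|<\infty$.

*Proof.* (a) The variable $\log h_3-T_0$ has an exponential upper tail, and $T_0$ is tight. Hence $\int_{h_3>B}h_3\,dq_3=\mathbb P[h_3>B]$ is uniformly small for large $B$. Take $h'=\mathbb E_q[\min(h_3,B)|Z]$ in (13). Both $h'$ and $h''$ are Gaussian smoothings with fixed variance, which gives their regularity.

(b) Replace $Y_j$ by
$$
(1+t/\sqrt n)X+(1+t'/\sqrt n)(Y_j-X),\tag{21}
$$
keeping the later noise unchanged. The direction of $Z$ then has the law of the output direction at some noise level $N\to N_2$.

Rescale that output by $(P+N)^{-1/2}$. Its density relative to the standard Gaussian law is the Ornstein–Uhlenbeck semigroup applied to the rescaled $h_3$, at a time with a positive limit. At positive times the semigroup is continuous in $L^2$ operator norm, uniformly in the dimension. Truncating $h_3$ therefore shows that (21) changes the law of $\hat Z$ by $o(1)$ in total variation.

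The log-likelihood ratio of (21), given $X$, is $\langle l,(U_j,R_j)\rangle+\text{const}+o_P(1)$. The limiting ratio has mean one, so the ratios are uniformly integrable. As $(t,t')$ varies, $l$ ranges over $\mathbb R^2$. For bounded $F=F_n(\hat Z)$ we obtain $\mathsf E[(F-\mathsf EF)e^{\langle l,(U_j,R_j)\rangle}]=0$ for all $l$. This proves (b).

(c) Under $q_2$, radius and direction are independent. Applying (b) to sign functions gives, for every interval $\mathcal I$,
$$
\mathbb E_q\big|\mathbb E_q[(h_2-Hk(R_2))1_{R_2\in\mathcal I}\,|\,\hat Z]\big|\to0 .
$$
By (a), $h_2$ is uniformly close in $L^1$ to its conditional expectation given $\hat Z$ and the cell of $R_2$ in a fine finite partition. The same holds for $Hk(R_2)$. This proves the first claim.

For the second, $\mathbb P[H<t]\le t$ controls the lower tail. The upper tail is controlled by the first claim, the exponential tail of $\log h_2-T_0$, and $\mathsf ET_0<\infty$. ∎

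Next, define the *cluster*
$$
\mathcal C=\{x':|x'-X|\le\log n,\ b(x')\le\log n\},
$$
and let $a_j^{\mathcal C}$ be its contribution to $a_j$. Write
$$
Y_j-X=\sqrt{N_j}\,\big(G\,X/|X|+t\,\Omega_j\big),
$$
where $t\ge0$ and $\Omega_j$ is uniform on the sphere of radius $\sqrt n$ in $X^\perp$. The vector $\Omega_j$ is constant along the rays of Part A. Given $(W,X)$, it is independent of $\imath_j$. Put
$$
A_j=-T_1+\log\int_{\mathcal C}\exp\Big(\frac{\langle\Omega_j,x'-X\rangle}{\sqrt{N_j}}-\frac{|x'-X|^2}{2N_j}\Big)\mu_W(dx').
$$

**Lemma 8.**

(a) Under $\mathbb P$ and on regular slices, $\log a_j^{\mathcal C}=T_1+A_j+o_P(1)$.

(b) The variables $A_0,A_1$ are tight and have the same limit law. On regular slices, $a_0^{\mathcal C}/a_0\to1$ in probability.

(c) We have $\mathsf E(A_1)_+<\infty$. If $\mathsf EA_1>-\infty$, then $\mathsf E(A_2)_-<\infty$ and $\mathsf EA_2\ge\mathsf EA_1$.

*Proof.* (a) In both settings $(U_j,R_j)$ is tight, so $G=O_P(1)$ and $t=1+O_P(n^{-1/2})$. With high probability, $|\langle x'-X,X\rangle|\le C\log^2n$ throughout $\mathcal C$. The term in $G$ is therefore negligible.

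With $t\Omega_j$ in place of $\Omega_j$, the logarithm of the integral is convex in $t$. At $t=0,1,2$ it equals $\log\mu_W(\mathcal C)+O_P(\log^2n)$, by Markov's and Jensen's inequalities. Its slope near $1$ is thus $O_P(\log^2n)$, which proves (a). Since $N_0/N_1=1+O(1/n)$, this also shows that $A_0$ and $A_1$ have the same limit law.

(b) By (15) and the tightness of $T$, both $\log a_3-T_1$ and $\log a_4-T_1$ are tight.

Condition on $(W,Y_4)$. Let $P_x$ be the law of $Y_3$ given also $X=x$, and let $\bar P$ be the mixture of these laws. The $P_x$ are translates, by a fixed multiple of $x$, of a Gaussian law with fixed variance. Moreover, $a_4/a_3=(dP_X/d\bar P)(Y_3)$. For an integer $B$, set
$$
\mathcal S=\{x:P_x[dP_x/d\bar P\le B]\ge1/2\}.
$$
Then $\mathbb P[X\notin\mathcal S]\le2\,\mathbb P[a_4/a_3>B]$, which is small for large $B$.

If $B'=B'(B)$ is large, $\mathcal S$ cannot contain $5B$ points at mutual distances at least $B'$. Otherwise each of their maximum-likelihood regions would have probability at least $3/4$ under its own law, and hence $\bar P$-measure at least $1/(4B)$. Thus $5B$ balls of radius $B'$ cover $\mathcal S$.

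By a union bound, the most likely center is within a bounded distance of $X$ with probability close to one. Let $X'$ be an independent posterior sample given $(W,Y_j)$, where $j\in\{0,1,3\}$. It has the same joint law with $(W,Y_3,Y_4)$ as $X$. Hence $|X'-X|$ and $b(X')$ are tight. The posterior mass of $\mathcal C$, which is $a_j^{\mathcal C}/a_j$, therefore tends to one.

In particular, with probability close to one, a ball of fixed radius about $X$ supplies half of $a_3$. The mean of this contribution given $(W,X)$ is the $\mu_W$-mass of the ball. By Markov's inequality, this mass is at least a constant times $e^{T_1}$ with probability close to one. Jensen's inequality then shows that $\log a_1-T_1$ is tight from below. It also has an exponential upper tail. So $A_1$ is tight and $\mathsf E(A_1)_+<\infty$.

It follows that $(a_0-a_0^{\mathcal C})e^{-T_1}\to0$ in probability. Lemma 5(a) transfers this to slices, and (a) completes the proof of (b).

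(c) As in (13), $a_2^{\mathcal C}=\mathbb E[a_1^{\mathcal C}|W,X,Z]$. Apply Jensen's inequality to $a_1^{\mathcal C}e^{-T_1}$ with the bounded concave function $\log\min(\nu+x,B)$. Let $n\to\infty$, then $\nu\to0$, then $B\to\infty$. ∎

### D. The Legitimate Receiver

We prove that
$$
\lim E_1\le w_1\big(\mathsf E[A_1+(1+c_0)T_0-\log H]-\kappa_1-\gamma\big).\tag{22}
$$

*Step 1: Reduction to a window.* Put $J_0=\imath_0-\theta_1+s_1$ and $B=\sigma^5$. By (2),
$$
\mathbb E[(J_0-J_1)^2|W,X,Y_1]\le C\sigma^4\quad\text{when }|Y_1|\le C\sqrt n .
$$
Chebyshev's inequality on each slice and (17) give
$$
\sqrt n\,\mathbb P[\hat W=W,\ J_0<-B]\le Ce^{-cB}+C\sigma^4/B+o(1).
$$
Since $nI_0=nI_1-\sigma^2/2+o(1)$, the Edgeworth expansion gives
$$
\sqrt n\big(\mathbb P[J_0>B]-\mathbb P[J_1>0]\big)\to-w_1(B+\sigma^2/2).\tag{23}
$$
The same Chebyshev bound justifies averaging over $(W,X)$ here. It remains to treat the window $|J_0|\le B$.

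*Step 2: Equal-energy signals.* Given $Y_0$, observing $Y_1$ is equivalent to observing
$$
\sqrt{\frac{N_0-N_1}{N_0N_1}}\,(X-\eta_0Y_0)
$$
in independent standard Gaussian noise. On each slice $J_0=v$, the norm of this signal tends to $\sigma$, by (2). By Lemma 8(b), on the same slice,
$$
|X-\mathbb E[X|W,Y_0]|=o_P(\sqrt n).
$$
The signal is therefore within $o_P(1)$ of a vector of norm $\sigma$ that depends only on $(W,Y_0)$. Substituting this vector changes the success probability in the window by $o(n^{-1/2})$.

For each value $y$ of $Y_0$, apply Lemma 2 with
$$
p_m(y)=\frac{\sqrt n}M\int1_{|J_0|\le B}\,e^{\imath_0(x,y)}\mu_m(dx),\qquad h(y)=\tilde H(y)\,k_1(R_0(y)).
$$
Here $\tilde H(y)=\mathbb E[H_\nu|Y_0=y]$, and $H_\nu$ is $H$ clipped to $[\nu,1/\nu]$. By rotational invariance, $\int h\,dq_0\le(1+\nu)w_1+o(1)$. Since $p_W\le\sqrt nf_0/M$, Lemma 8 gives, on the slice $J_0=v$,
$$
\log(p_W/h)\le v+D+o_P(1),\qquad D=A_0+(1+c_0)T_0-\log h(Y_0).
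$$

*Step 3: Limits.* The functions $\tilde H$ and $R_0$ have bounded Lipschitz constants on $|y|\le C\sqrt n$. By Lemma 5(c), the limit law of $D$ on the normalized slice does not depend on $v$. Denote expectation under it by $\mathsf E'$. Integrating (5) against $q_0$ gives
$$
\limsup\sqrt n\,\mathbb P[\hat W=W,|J_0|\le B]\le w_1\big(1+\nu+B+\mathsf E'\max(D-\xi_\sigma,-B)\big)+C/\sigma,\tag{24}
$$
where $\xi_\sigma$ is independent of $D$.

Under $\mathsf E'$, the variables $A_0$ and $T_0$ have their unconditional limit laws, and $\mathsf E'\log k_1(R_0)=\kappa_1$. By Lemma 5(c), $\mathsf E'\log\tilde H$ is within $O(\omega)$ of the limiting mean of $\log\tilde H$ given $|U_0-u_1|\le\omega$. By Jensen's inequality and Lemma 7(b), that mean is at least $\mathsf E\log H_\nu$. Hence $\mathsf E'\log\tilde H\ge\mathsf E\log H_\nu$.

For large $B$,
$$
\max(D-\xi_\sigma,-B)\le\max(A_0,-B/3)+(1+c_0)T_0-\log h+\max(-\xi_\sigma,-B/3).
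$$
The last term has mean $\sigma^2/2-\gamma-1+o(1)$ as $\sigma\to\infty$. Add (23) and (24), and let $\sigma\to\infty$ and then $\nu\to0$. This proves (22).

Since $E_1$ is bounded, (22) also shows that $\mathsf EA_1>-\infty$. Thus Lemma 8(c) applies.

### E. The Eavesdropper

We prove that
$$
\lim E_2\ge w_2\big(\mathsf E[A_2-T+T_0-\log H]-\kappa_2-1\big).\tag{25}
$$
Drop the index $2$ from $f,h,\imath,g,q,\bar q,U,R$. Fix $\tau\in(0,1)$ and define
$$
f^{[a]}(z)=\int e^{\imath(x',z)}\,1\big\{U(x',z)\le u_2-a,\ |s_2(W,x')|\le\tau\sqrt n/4\big\}\,\mu_W(dx').
$$
Put $\Gamma=f^{[\tau]}$, $f^{\rm lo}=f^{[\tau/2]}$ and $f^{\rm hi}=f-f^{\rm lo}$.

*Step 1: Charging the leakage to high-likelihood codewords.* Let
$$
\Lambda=\Big(1-\frac{(h-f^{\rm lo})_+}{f^{\rm hi}}\Big)_+ .
$$
Then $(f-h)_+\ge f^{\rm hi}\Lambda$ and $\Lambda\ge(1-h/f)_+$. For large $n$, every pair $(x',z)$ with $J_2>-\tau\sqrt n/8$ is counted in $f^{\rm hi}$. By (17) and Fatou's lemma,
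$$
\lim E_2\ge\int\big(\liminf\Sigma_{2,v}[\Lambda]-w_21_{v>0}\big)dv.\tag{26}
$$

*Step 2: A lower bound on the background.* Let $\mathcal I=[u_2-2\omega,u_2-\omega]$, with $\omega$ small relative to $\tau$. Write $\mathbb P_\omega=\mathbb P[\,\cdot\,|U\in\mathcal I]$, and let $F$ be the density of $(W,Z)$ under $\mathbb P_\omega$ relative to $\bar q$.

We have $F\le f/\mathbb P[U\in\mathcal I]$. By (20) and Lemma 7(a), $F$ is tight under $\mathbb P_\omega$. Consequently, errors that vanish in $\bar q$-probability also vanish in $\mathbb P_\omega$-probability.

Let $\mathsf T_t$ be the Ornstein–Uhlenbeck operator reversible for $q$, with correlation $\exp(-tN_2/(P\sqrt n))$. By (2), its transition changes $(U,R)$ to $(U-t,R)+o_P(1)$. Given $X$, the new output is a perturbation of type (21). Its likelihood ratio is therefore asymptotically a function of $(U,R)$, and this function must be $g(U+t,R)/g(U,R)$. It follows that
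$$
\mathsf T_tF=\frac1{\mathbb P[U\in\mathcal I]}\int e^{\imath}\,1_{U+t\in\mathcal I}\,\frac{g(U+t,R)}{g(U,R)}\,d\mu_W+o(1)
$$
in $L^1(\bar q)$, on sets where $R$ is bounded. Put
$$
\varpi(t,r)=w_2\frac{g(u_2-t,r)}{g(u_2,r)},\qquad\Pi(r)=\int_\tau^{1/\tau}\varpi(t,r)\,dt .
$$
Since $\log g$ is quadratic, whenever $U+t\in\mathcal I$ and $t\in[\tau,1/\tau]$,
$$
\varpi(t,R)\frac{g(U+t,R)}{g(U,R)}=w_2(1+O(\omega/\tau)).
$$
Such $t$ fill a set of length at most $\omega$, which is empty unless $U\le u_2-\tau$. Also $\mathbb P[U\in\mathcal I]\to w_2\omega(1+O(\omega))$, and the restriction on $s_2$ removes mass $o(1)$. Therefore, in the same sense,
$$
\int_\tau^{1/\tau}\varpi(t,R)\,\mathsf T_tF\,dt\le(1+C\omega/\tau)\,\Gamma+o(1).\tag{27}
$$

Take $\chi=\min(H,1/\nu)\chi_0(R)$, with $\chi_0\ge0$ continuous and compactly supported. Apply Lemma 3 with $\mathsf S=\mathsf T_{t/2}$ and weight $\chi\,\varpi(t,R)/\Pi(R)$, and average over the messages.

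The error term in (6) vanishes. Indeed, under $q$, this transition changes a function with bounded Lipschitz constant by $O(n^{-1/4})$ in $L^2$. By Lemma 7(a),(c), it changes the weight by $o_P(1)$. The average of $F$ over messages is at most $h/\mathbb P[U\in\mathcal I]$, which is uniformly integrable.

Jensen's inequality in $t$ and (27) now give
$$
\limsup_n\mathbb E_\omega\frac{\chi\,\Pi(R)}{\nu\Pi(R)+(1+C\omega/\tau)\Gamma}\le\int\chi_0\phi\,dr.\tag{28}
$$

Put $D=A_2-T+T_0$. Let $\mathsf E''$ refer to a limit law of $(D,H,R,\Gamma)$ under $\mathbb P_\omega$, as first $n\to\infty$ and then $\omega\to0$. Under this law, $R$ is distributed as $\bar R_2$. Each of $D$ and $H$ has its unconditional limit law, by the independence of $\Omega_2$ and by Lemma 7(b), respectively. Letting $\nu\to0$ in (28), for all $\chi_0$, yields
$$
\mathsf E''[H/\Gamma\,|\,R]\le\frac1{d_\tau(R)},\qquad d_\tau(r)=\int_\tau^{1/\tau}\frac{g(u_2-t,r)}{\phi(r)}dt.\tag{29}
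$$

*Step 3: Moving to the threshold.* Fix $v$ and draw $(W,X,Z)$ from $\mathbb P_\omega$. Let $Z^v$ be the point with $J_2=v$ on the ray from $X/\eta_2$ through $Z$. With high probability, $|Z^v-Z|\le C\omega$. By Lemma 5(c), the law of $(W,X,Z^v)$ is within $C\omega+o(1)$ of $\Sigma_{2,v}/w_2$.

We claim that
$$
f^{\rm hi}(Z^v)\ge e^{v+D+o}-o,\qquad h(Z^v)\le Hk(R)+o,\qquad f^{\rm lo}(Z^v)\ge\Gamma-o.\tag{30}
$$
The right sides are evaluated at $Z$, and $o$ denotes terms that vanish in probability in the same iterated limit.

For the first inequality, Lemma 8(a) shows that the cluster contributes $e^{v+D+o}$ to $f(Z^v)$. By Jensen's inequality,
$$
\log\mu_W(\mathcal C)\le T_1+C\log^2n=-\theta_2+o_P(\sqrt n).
$$
The part of this contribution counted in $f^{\rm lo}$ is thus at most $\exp(-\tau\sqrt n/2+o_P(\sqrt n))$.

For the second, Lemma 7(a) gives $h(Z^v)\le h(Z)+CB\omega+h''(Z^v)$. By Lemma 5(a), the last term is small in probability for large $B$. Now use Lemma 7(c).

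For the third, let $Z^-$ be the point of the same ray with $U=u_2-C'$. Choose $C'$ so large that, with high probability, $|Z^--Z|\ge1$ and both unit radial segments from $Z^-$ lie in $\{J_2<0\}$. By (14) and (20), $f$ is tight on this slice. By the entropy bound in Lemma 5(c), $f(Z^-)$ is tight uniformly in $\omega$.

Freeze the set of codewords counted in $\Gamma(Z)$, and let $\tilde f(z)$ be their contribution to $f(z)$. This function is semi-log-convex. Since $Z=(1-\vartheta)Z^v+\vartheta Z^-$ with $0\le\vartheta\le C\omega$,
$$
\Gamma(Z)\le\tilde f(Z^v)^{1-\vartheta}\big(Cf(Z^-)\big)^{\vartheta}\le\tilde f(Z^v)+C\omega f(Z^-).
$$
Moving from $Z$ to $Z^v$ changes every $U(x',\cdot)$ by at most $C\omega<\tau/2$. Hence $\tilde f(Z^v)\le f^{\rm lo}(Z^v)$, which proves (30).

*Step 4: Integration.* By (30),
$$
\liminf\Sigma_{2,v}[\Lambda]\ge w_2\,\mathsf E''\big(1-(Hk(R)-\Gamma)_+e^{-v-D}\big)_+ .
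$$
Insert this in (26) and use (12). The exchange of integrals is valid because $D_-$ and $\log H$ are integrable and $k$ is bounded. We obtain
$$
\lim E_2\ge w_2\Big(\mathsf E[D-\log H]-1-\mathsf E''\log\big(k(R)-\Gamma/H\big)_+\Big).
$$
The extended-valued function $x\mapsto\log(k-1/x)_+$ is concave and nondecreasing on $x>0$. Conditional Jensen and (29) therefore give
$$
\mathsf E''\log\big(k(R)-\Gamma/H\big)_+\le\mathbb E\log\big(k(\bar R_2)-d_\tau(\bar R_2)\big).
$$
As $\tau\downarrow0$, we have $k-d_\tau\downarrow k_2$, so the right side tends to $\kappa_2$. This proves (25).

### F. Combining the Bounds

Substitute (19), (22) and (25) in (18), and recall that $\lambda w_2=w_1$. The terms in $T$, $T_0$ and $\log H$ are finite and cancel. What remains is
$$
\Delta\le\mathsf EA_1-\mathsf EA_2+1-\gamma+\kappa_2-\kappa_1 .
$$
Lemma 8(c) gives $\mathsf EA_1\le\mathsf EA_2$, which completes the proof. ∎
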